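\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{On the recovery of a time-varying transition rate from a single binary trait}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of trait evolution often let the transition rate change over time, but the convergence theory for a single binary trait treats this rate as a constant.
We let the rate of the $2$-state symmetric model be an arbitrary function of time and ask whether one trait, observed at the $n$ leaves of an ultrametric tree, reveals its history.
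Although there are $n-1$ free parameters, the maximum likelihood estimator (MLE) converges, on average over the nodes, with no penalty and no condition on the tree.
Its worst-case mean squared error is $n^{-1/2}$ up to logarithmic factors.
This is not optimal: an estimator built from squared contrasts attains the minimax order $n^{-2/3}$.
On Yule trees and coalescent point process trees, the MLE is optimal up to logarithmic factors.
We also determine how far back the history can be recovered.
On a Yule tree with birth rate $\lambda$, for transition rates bounded by $\ol\mu$, the recoverable fraction of the height is exactly $\lambda/\max\{\lambda,8\ol\mu-\lambda\}$.
\end{abstract}

\section{Introduction}

Comparative biologists often want to know whether a trait evolved faster in some periods than in others.
Early-burst models \citep{harmon}, epoch models \citep{bielejec} and smoothly varying Markov chains \citep{datta} all express the rate of evolution as a function of time.
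In a trait study, this function has to be inferred from one value per species, all recorded at the present.
It is therefore important to know how much of a fitted curve comes from the data and how much from its assumed shape.

For a constant rate, \citet{ho} prove that the \emph{maximum likelihood estimator} (MLE) under the $2$-state symmetric model is consistent as the tree grows, given two conditions on the edge lengths.
One of their tools is a family of independent \emph{squared contrasts}, which record whether two species differ.
Here we ask what becomes of the MLE when nothing is assumed about how the rate depends on time.
There is then one parameter for every internal node, that is, one for every informative bit of data.
To our knowledge, this question has not been studied.

There are reasons to expect a negative answer.
When every edge has its own parameter, maximum likelihood for one trait degenerates to parsimony \citep{tuffley}.
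Moreover, information about ancestral states decays along the tree \citep{evans}.
On a Yule tree, the root state is lost once the transition rate exceeds a quarter of the birth rate \citep{gascuel,mossel}.
The positive results of \citet{ho}, and those of \citet{ane} for continuous traits, concern a fixed number of parameters.
On the other hand, the cumulative rate is monotone, and monotone functions can be estimated from independent data without smoothing \citep{geskus,zhang}.

In this paper, we show that the MLE converges on every sequence of ultrametric trees, and we find its exact worst-case exponent.
On some trees it is beaten by a power of $n$ by a simple estimator built from squared contrasts.
Section \ref{sec:model} sets up the model, and Section \ref{sec:main} proves these results.
Section \ref{sec:app} shows that this loss of efficiency does not occur for the usual random trees, and finds the depth beyond which the history on a Yule tree is lost to every method.

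\section{Properties of the model with a time-varying rate}
\label{sec:model}

Let $\tree$ be a rooted bifurcating ultrametric tree with $n\ge3$ leaves, whose internal nodes have ages $s_1>\dots>s_{n-1}>0$.
The node of age $s_i$ has \emph{rank} $i$.
All leaves have rank $n$ and age $s_n=0$.
We write $u(e)<d(e)$ for the ranks of the two ends of an edge $e$.
Throughout, $L=\log n$, and $c,C$ are positive constants that may change from line to line.
They are universal outside Section \ref{sec:app}.

The trait takes values $\pm1$ and is uniform at the root.
At age $s$, each lineage switches state at rate $\mu(s)\ge0$, where $\mu$ is an unknown locally integrable function.
We observe the vector $\Y$ of leaf states and wish to estimate the \emph{rate history} $\Lambda(s)=\int_0^s\mu$.
The law of $\Y$ depends only on the values $a_i=\Lambda(s_i)$, which range over
\[
\mc A=\{a\in\mathbb R^n: a_1\ge\dots\ge a_n=0\}.
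\]

We will also need edge lengths that are not ultrametric.
For a nonnegative vector $t=(t_e)$, let $f_t$ be the joint mass function of independent counts $N_e\sim\mathrm{Poisson}(t_e)$.
Let $Q_t$ be the law of $\Y$ when the trait switches $N_e$ times on edge $e$.
Our model is $P_a=Q_{t(a)}$, where $t_e(a)=a_{u(e)}-a_{d(e)}$.

\begin{lemma}
\label{lem:poisson}
If $t\le t'$ coordinatewise, then $f_t\le e^{\|t'-t\|_1}f_{t'}$ and $Q_t\le e^{\|t'-t\|_1}Q_{t'}$.
For all $t,t'$,
\[
\KL(Q_t\|Q_{t'})\le\sum_{e:\,t_e\ne t'_e}\frac{(t_e-t'_e)^2}{t'_e}.
\]
The same bounds hold conditionally on the root state.
\end{lemma}

\paragraph{A squared contrast at every node}
Draw $\tree$ in the plane.
For the internal node $i$, let $x$ be the last leaf of its left subtree and $y$ the first leaf of its right subtree, and put $\mc C_i=(Y_x-Y_y)^2/4$.
Under $P_a$, this is a Bernoulli variable with mean
\[
q(a_i)=\tfrac12\left(1-e^{-4a_i}\right).
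\]
We measure errors on this scale.
Write $q(a)=(q(a_i))_{i<n}$, let $a^*$ be the true parameter, let $q^*=q(a^*)$, and let $\|\cdot\|$ be the Euclidean norm.

\citet{ho} use at most $n/2$ squared contrasts, on disjoint paths.
The full family is dependent, but only mildly so.

\begin{lemma}[Three classes of contrasts]
\label{lem:colour}
The variables $\mc C_1,\dots,\mc C_{n-1}$ can be divided into three classes such that, under every $Q_t$, the members of each class are independent.
\end{lemma}

\begin{lemma}
\label{lem:test}
Let $\Delta(t,t')$ be the Euclidean distance between the means of $(\mc C_i)_{i<n}$ under $Q_t$ and $Q_{t'}$.
There is a set $A$ such that $Q_t(A)$ and $Q_{t'}(A^c)$ are both at most $e^{-\Delta(t,t')^2/6}$.
\end{lemma}

\paragraph{Pruning}
Let $\Y_v$ be the states of the $n_v$ leaves below a node $v$, and let $X_v$ be the conditional mean of the state of $v$ given $\Y_v$.
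If edges $e_1,e_2$ join $v$ to its children $v_1,v_2$, put $x_j=e^{-2t_{e_j}}X_{v_j}$ and $Z_v=x_1x_2$.
Given that $v$ has state $\sigma$, the probability of $\Y_{v_j}$ is $P_a(\Y_{v_j})(1+\sigma x_j)$.
This yields the recursion of \citet{felsenstein} in the form
\begin{equation}
\label{eq:prune}
P_a(\Y_v)=P_a(\Y_{v_1})P_a(\Y_{v_2})(1+Z_v),\qquad X_v=\frac{x_1+x_2}{1+Z_v}.
\end{equation}
It allows us to confine attention to $\mc A_L=\{a\in\mc A:a_1\le L\}$.

\begin{lemma}[Truncation]
\label{lem:trunc}
For $a\in\mc A$, let $a\wedge L$ be the coordinatewise minimum.
Then $P_a\le2P_{a\wedge L}$ and $\|q(a)-q(a\wedge L)\|\le1$.
\end{lemma}

Lemmas \ref{lem:poisson}--\ref{lem:trunc} are proved in Appendix \ref{sec:proofs}.

\section{Convergence of the MLE of the rate history}
\label{sec:main}

The supremum of the likelihood may be approached only as some coordinates tend to infinity.
We therefore call $\hat a\in\mc A$ an MLE whenever
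\[
P_{\hat a}(\Y)\ge\tfrac12\sup_{a\in\mc A}P_a(\Y),
\]
and we put $\hat q=q(\hat a)$.
All results hold for every such choice.

Our first bound needs no assumption.
A sharper bound holds when the edges are well spread over the ranks.
Let $\nu_i=i^{-1/2}$ for $i<n$, let $\nu_n=\sqrt n$, and write $\nu(I)=\sum_{i\in I}\nu_i$.

\begin{assumption}
\label{as:spread}
For all intervals $I,J\subset\{1,\dots,n\}$, at most $4\nu(I)\nu(J)+5L$ edges have $u(e)\in I$ and $d(e)\in J$.
\end{assumption}

\begin{thm}[Convergence of the MLE]
\label{thm:mle}
For every tree, every $a^*\in\mc A$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1n\|\hat q-q^*\|^2\le C\left(\sqrt{\frac{\log n}{n}}+\frac{\log(1/\delta)}n\right).
\]
Under Assumption \ref{as:spread}, the term $\sqrt{(\log n)/n}$ can be replaced by $n^{-2/3}(\log n)^{4/3}$.
\end{thm}

As a benchmark, let $\tilde q$ be the least squares fit of a nonincreasing sequence to $\mc C_1,\dots,\mc C_{n-1}$.

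\begin{thm}[Optimal rate]
\label{thm:minimax}
For every tree and every $a^*\in\mc A$, we have $n^{-1}\E\|\tilde q-q^*\|^2\le Cn^{-2/3}$.
Conversely, for large $n$ and any estimator $\check q$, the quantity $\sup_{a^*}n^{-1}\E\|\check q-q^*\|^2$ is at least $cn^{-2/3}$ on the caterpillar tree, and at least $c(n\log n)^{-2/3}$ on every tree satisfying Assumption \ref{as:spread}.
\end{thm}

The gap between the exponents $1/2$ and $2/3$ is a real defect of the MLE.

\begin{thm}[Suboptimality of the MLE]
\label{thm:bad}
There are trees $\tree_n$ with $n$ leaves and height at most $4$ such that, when the true rate is $\mu\equiv1$, with probability tending to one every MLE satisfies
\[
\frac1n\|\hat q-q^*\|^2\ge n^{-1/2}(\log n)^{-11}.
\]
\end{thm}

The plan is as follows.
By Lemma \ref{lem:test}, the contrasts reject any one wrong history with exponentially small error.
What remains is to measure how much the likelihood gains by searching over all histories (Lemma \ref{lem:cover}).
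Monotonicity alone limits the gain in log-likelihood to about $n^{1/2}$ (Lemma \ref{lem:bracket}).
Under Assumption \ref{as:spread}, we reduce this to about $n^{1/3}$ by working with the unobserved counts $N_e$, which are independent (Lemma \ref{lem:chain}).
For Theorem \ref{thm:bad}, we build a tree on which chance patterns reward about $n^{1/2}$ spurious bursts of evolution.
Each burst is tiny, but all of them increase $\Lambda$, so their effects accumulate.

\subsection{From tests to error bounds}

For $B\subset\mc A$, put $\ol P_B(y)=\sup_{a\in B}P_a(y)$.
For $\Gamma\ge1$, a \emph{$\Gamma$-cover} is a family of at most $e^\Gamma$ sets $B$ covering $\mc A_L$, each with an edge vector $t^B$ such that
\begin{equation}
\label{eq:cover}
\sum_y\frac{\ol P_B(y)^2}{Q_{t^B}(y)}\le e^\Gamma,
\end{equation}
where $0/0=0$.
The next lemma adapts the classical use of entropy bounds for likelihood ratios \citep{birge,wong}.

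\begin{lemma}
\label{lem:cover}
If a $\Gamma$-cover exists, then $\|\hat q-q^*\|^2\le C(\Gamma+x)$ with probability at least $1-e^{-x}$, for every $x\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:cover} and the Cauchy--Schwarz inequality, every set $A$ satisfies
\[
\sum_{y\in A}\ol P_B(y)\le e^{\Gamma/2}Q_{t^B}(A)^{1/2}.
\]
Take $a\in B$, let $\Delta=\Delta(t^B,t(a))$, and let $A$ be given by Lemma \ref{lem:test}.
Then $1=P_a(A)+P_a(A^c)\le2e^{\Gamma/2-\Delta^2/12}$, so $\Delta^2\le15\Gamma$.

Next let $\Delta_B=\Delta(t^B,t(a^*))$, with its test set $A$.
If $\hat a\wedge L\in B$, Lemma \ref{lem:trunc} gives $P_{a^*}(\Y)\le4\ol P_B(\Y)$.
Hence
\[
P_{a^*}(\hat a\wedge L\in B)\le P_{a^*}(A^c)+4\sum_{y\in A}\ol P_B(y)\le5e^{\Gamma/2-\Delta_B^2/12}.
\]
The sum over all $B$ with $\Delta_B^2>42\Gamma+12x$ is at most $5e^{-2\Gamma-x}\le e^{-x}$.
Outside this event, the triangle inequality gives $\|\hat q-q^*\|\le1+\sqrt{15\Gamma}+\sqrt{42\Gamma+12x}$.
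\end{proof}

\subsection{Upper bounds on overfitting}

A \emph{bracket} is a set of sequences of the form $\{x:\ul x\le x\le\ol x\}$, and its \emph{width} is $\|\ol x-\ul x\|_1$.
The following standard estimate is proved in Appendix \ref{sec:proofs}.

\begin{lemma}
\label{lem:bracket}
The nonincreasing sequences of length $m$ with values in a given interval of length $R>0$ can be covered by at most $2^{2\sqrt{mR}+1}$ brackets of width at most $2\sqrt{mR}$.
\end{lemma}

Suppose that a nonempty set $B\subset\mc A$ lies in a bracket $[\ul a,\ol a]$ of width $w$, and put $t^B_e=\ol a_{u(e)}-\ul a_{d(e)}$, with $\ul a_n=0$.
Every $a\in B$ has $t(a)\le t^B$ and $\|t^B-t(a)\|_1\le3w$, because a node meets at most three edges.
By Lemma \ref{lem:poisson},
\begin{equation}
\label{eq:envelope}
\ol P_B\le e^{3w}Q_{t^B}.
\end{equation}

For the sharper bound we approximate $a$ at a sequence of scales.
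The estimate \eqref{eq:variance} below is modelled on the entropy calculation of \citet{geskus} for interval censored data.

\begin{lemma}
\label{lem:chain}
Under Assumption \ref{as:spread}, there is a $\Gamma$-cover with $\Gamma\le Cn^{1/3}L^{4/3}$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximations.}
For $a\in\mc A_L$, put $b_i=\lfloor na_i\rfloor/n$.
For an integer $m\ge1$, group the ranks into \emph{cells} according to the pair
\[
\left(\lfloor mb_i/L\rfloor,\ \lfloor m\sqrt{i/n}\rfloor\right).
\]
There are at most $2m+1$ cells, each is an interval, and $\{n\}$ is one of them.
Let $\ol b_i$ and $\ul b_i$ be the maximum and minimum of $b$ on the cell of $i$, and let $\omega_i=\ol b_i-\ul b_i\le L/m$.
We also index these quantities by cells.
A cell $I=[i,i']$ with $i<i'$ has $\nu(I)\le2(1+\sqrt2)(\sqrt{i'}-\sqrt i)\le5\sqrt n/m$, while a singleton has $\omega_I=0$.
Therefore
\begin{equation}
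\label{eq:cells}
\omega_I\nu(I)\le5L\sqrt n/m^2,\qquad\sum_I\omega_I\le L.
\end{equation}
Define $t^m_e=t^m_e(a)=\ol b_{u(e)}-\ul b_{d(e)}+1/n$.
This vector is determined by the endpoints of the cells and the values of $b$ there, so it takes at most $e^{CmL}$ values as $a$ varies.
Doubling $m$ refines the cells, and so
\[
t_e(a)\le t^{2m}_e\le t^m_e\le t_e(a)+2L/m+2/n.
\]

\emph{Step 2: distance between scales.}
We claim that
\begin{equation}
\label{eq:variance}
\sum_e\frac{(t^m_e-t^{2m}_e)^2}{t^m_e}\le Cv_m,\qquad\text{where } v_m=L^2\left(1+\frac n{m^2}\right).
\end{equation}
Since $t^m_e-t^{2m}_e\le\omega_{u(e)}+\omega_{d(e)}$, it suffices to bound $\sum_e\omega_{u(e)}^2/t^m_e$ and $\sum_e\omega_{d(e)}^2/t^m_e$.
For a cell $I$ and $j\ge\min I$, put
\[
\phi_I(j)=\frac{\omega_I}{\ol b_I-\ul b_j+1/n}\in[0,1].
\]
This is nonincreasing in $j$.
Applying Assumption \ref{as:spread} to the intervals $\{j:\phi_I(j)>z\}$ and integrating over $z\in[0,1]$, we obtain
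\[
\sum_e\frac{\omega_{u(e)}^2}{t^m_e}=\sum_I\omega_I\sum_{e:\,u(e)\in I}\phi_I(d(e))
\le\sum_I\omega_I\Big(4\nu(I)\sum_{j\ge\min I}\nu_j\phi_I(j)+5L\Big).
\]
Fix $j$, and list the cells $I_0,I_1,\dots$ from the cell of $j$ towards rank $1$.
The denominator of $\phi_{I_r}(j)$ is at least $1/n+\omega_{I_0}+\dots+\omega_{I_r}$.
Comparison with $\int dz/z$ gives $\sum_r\phi_{I_r}(j)\le\log(1+nL)\le2L$.
By \eqref{eq:cells} and $\sum_j\nu_j\le3\sqrt n$, the last display is at most $120nL^2/m^2+5L^2$.
The sum over lower ends is bounded in the same way, using the nondecreasing functions $i\mapsto\omega_J/(\ol b_i-\ul b_J+1/n)$ on $i\le\max J$.
This proves \eqref{eq:variance}.

\emph{Step 3: chaining.}
Let $m$ run through $m_0,2m_0,4m_0,\dots,m_1$, where $m_0=\lceil(nL)^{1/3}\rceil$ and $m_1$ is the first term that is at least $n^{2/3}L^{-1/3}$.
Partition $\mc A_L$ into sets $B$ according to the value $t^B$ of $t^{m_0}(a)$.
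There are at most $\exp(Cn^{1/3}L^{4/3})$ of them.

Fix $B$, and take expectations and $L^p$ norms with the counts $N=(N_e)$ drawn from $f_{t^B}$.
For $a\in B$, let $r_e=t^{2m}_e/t^m_e\le1$.
Since $t^B\ge t^m$, for $p\ge2$ we have
\begin{align*}
\log\E\left(\frac{f_{t^{2m}}(N)}{f_{t^m}(N)}\right)^p
&=\sum_e\left[t^B_e(r_e^p-1)+p\,t^m_e(1-r_e)\right]\\
&\le\sum_et^m_e\left[r_e^p-1+p(1-r_e)\right]
\le\frac{p^2}2\sum_et^m_e(1-r_e)^2\le Cp^2v_m.
\end{align*}
Let $G_m$ be the maximum of $f_{t^{2m}}(N)/f_{t^m}(N)$ over $a\in B$.
It is a maximum of at most $e^{CmL}$ ratios, so $\log\|G_m\|_p\le C(mL/p+pv_m)$.
Choose $p_m=14\sqrt{mL/v_m}$.
As $m_0\ge(nL)^{1/3}\ge L$,
\[
\sum_m\frac1{p_m}\le\frac1{14}\sum_m\left(\sqrt{L/m}+\sqrt{nL/m^3}\right)\le\frac12.
\]
In particular, every $p_m\ge2$.
By Lemma \ref{lem:poisson},
\[
G:=\sup_{a\in B}\frac{f_{t(a)}(N)}{f_{t^B}(N)}\le e^{4nL/m_1+4}\prod_{m<m_1}G_m.
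\]
H\"older's inequality now gives
\[
\log\|G\|_2\le\frac{4nL}{m_1}+4+CL^{3/2}\sum_{m<m_1}\left(\sqrt m+\sqrt{n/m}\right)\le Cn^{1/3}L^{4/3}.
\]
Finally, $\ol P_B(y)/Q_{t^B}(y)\le\E(G\mid\Y=y)$.
By Jensen's inequality, the sum in \eqref{eq:cover} is at most $\E G^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}

Apply Lemma \ref{lem:bracket} with $m=n-1$ and $R=L$.
By \eqref{eq:envelope}, the brackets give a $\Gamma$-cover with $\Gamma=C\sqrt{nL}$, and Lemma \ref{lem:cover} yields the first bound.
The second follows from Lemmas \ref{lem:cover} and \ref{lem:chain}. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\paragraph{Upper bound}
With Lemma \ref{lem:colour} in hand, we can follow the method of \citet{zhang} for independent data.
Let $\ol{\mc C}_{jk}$ be the average of $\mc C_j,\dots,\mc C_k$.
The fit is given by
\[
\tilde q_i=\min_{j\le i}\max_{k\ge i}\ol{\mc C}_{jk}=\max_{k\ge i}\min_{j\le i}\ol{\mc C}_{jk}
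\]
\citep{robertson}.
Let $m_i$ be the largest $m\le i$ with $q^*_{i-m+1}-q^*_i\le m^{-1/2}$.
Let $S_l$ be the sum of the $l$ consecutive variables $\mc C_k-q^*_k$ starting at $k=i-m_i+1$.
Then
\[
\tilde q_i-q_i^*\le m_i^{-1/2}+\max_{l\ge m_i}|S_l|/l.
\]
By Lemma \ref{lem:colour}, $S_l$ is a sum of three processes with independent centred increments.
Doob's inequality gives $\E\max_{l\le r}S_l^2\le9r$.
Summing over dyadic ranges of $l$, we get $\E(\tilde q_i-q^*_i)_+^2\le C/m_i$.

If $m_i<m$, then either $i<m$ or $q^*_{i-m+1}-q^*_i>m^{-1/2}$.
Since $\sum_{i\ge m}(q^*_{i-m+1}-q^*_i)\le m$, there are at most $2m^{3/2}$ such indices.
Hence
\[
\sum_i\frac1{m_i}\le\sum_{m=2,4,8,\dots}\frac2m\min\{n,2m^{3/2}\}\le Cn^{1/3}.
\]
The negative parts are bounded symmetrically, using the second formula for $\tilde q_i$.

\paragraph{Lower bounds}
Divide the youngest $Km$ internal nodes into $K$ windows of $m=\lfloor n/(2K)\rfloor$ consecutive ranks, numbered from the youngest.
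For $\zeta\in\{0,1\}^K$, give window $w$ the value $1+(2w-2+\zeta_w)/(2K)$, and give all older nodes the value $3$.

Changing $\zeta_w$ changes by $1/(2K)$ the length of each edge with exactly one end in window $w$.
Such an edge has length at least $|w-w'|/(2K)$ if its other end is in window $w'$, and at least $1$ otherwise.
Let $E_{ww'}$ be the number of edges between the two windows.
By Lemma \ref{lem:poisson}, the divergence caused by the change is at most
\[
\frac n{K^3}+\sum_{w'\ne w}\frac{E_{ww'}}{2K|w-w'|}.
\]
On the caterpillar, $\sum_{w'}E_{ww'}\le2$, and we take $K=\lceil Cn^{1/3}\rceil$.
Under Assumption \ref{as:spread}, $E_{ww'}\le2n/K^2+5L$, and we take $K=\lceil C(nL)^{1/3}\rceil$.
In both cases the divergence is at most $1/2$ when $C$ and $n$ are large.

Assouad's lemma \citep[Theorem 2.12]{tsybakov} states that under this bound, every estimator of $\zeta$ has at least $K/4$ wrong coordinates in expectation for some $\zeta$.
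Estimate $\zeta_w$ by the value that best fits $\check q$ on window $w$.
Each mistake contributes at least $cm/K^2$ to $\|\check q-q^*\|^2$, so the expected total is at least $cn/K^2$. \qed

\subsection{Proof of Theorem \ref{thm:bad}}

We show that the maximum of the likelihood exceeds every value it takes near the truth.
\citet{birge} and \citet{chatterjee} use comparisons of this kind to prove suboptimality in other models.
We first allow edges of length zero, and we assume that $n$ is large.

\paragraph{The tree}
Put
\[
K=\lceil n^{1/4}L\rceil,\quad g=\lceil n^{1/4}L^{-2}\rceil,\quad W=Kg\sim\sqrt n/L,\quad M=\lceil gL^{3/4}\rceil.
\]
For $w=1,\dots,K$, a \emph{block of type $w$} is a clade whose root separates two halves with $k_w$ leaves each.
The numbers $k_w\le CL$ are chosen below.
For each type, take $M$ \emph{batches} of $W$ blocks.
This uses at most $CKMWL=o(n)$ leaves.
Join the blocks and the remaining leaves by any bifurcating \emph{backbone}.

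Order the nodes from youngest to oldest by type, and within a type by batch.
Within a batch, the $W$ block roots come last.
The backbone nodes are the oldest of all, and the remaining choices need only respect ancestry.
Let $a^*$ equal $\alpha_w=1+(w-1)/K$ on all nodes of type $w$, and $3$ on the backbone.

Whenever $a$ equals $3$ on the backbone, the backbone has a single state, given which the blocks and the remaining leaves are independent.
Write $P_a^\pm$ for the two conditional laws.

\paragraph{The reward for one burst}
Consider a block of type $w$, and write $k=k_w$.
Give its root the value $\alpha_w+\delta+\tau$ and its other internal nodes the value $\alpha_w+\delta$, where $\delta,\tau\ge0$ and $\delta+\tau\le1/K$.
The edge above the block and the pendant edges then have lengths in $[1,2]$.
Let $S_1,S_2$ be the sums of the leaf states in the two halves, and let $\beta_\delta=\operatorname{artanh}e^{-2(\alpha_w+\delta)}$.
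Given backbone state $+1$, the leaves of the block have probability
\[
p_{\delta,\tau}=(2\cosh\beta_\delta)^{-2k}\sum_{\sigma_1,\sigma_2=\pm1}\pi_\tau(\sigma_1,\sigma_2)\,e^{\beta_\delta(\sigma_1S_1+\sigma_2S_2)},
\]
where $\pi_\tau$ is the law of the ancestral states of the halves.
The law $\pi_0$ is supported on the diagonal.
Since the edge above the block has length at least $1$, we have $\pi_\tau(\sigma,\sigma)\ge e^{-C_1\tau}\pi_0(\sigma,\sigma)$ for a universal $C_1$.
Also, $\pi_\tau(1,-1)=(1-e^{-4\tau})/4\ge\tau/2$.
Consequently,
\begin{equation}
\label{eq:reward}
\frac{p_{\delta,\tau}}{p_{\delta,0}}\ge\max\left\{e^{-C_1\tau},\ \frac\tau2\,e^{2\beta_\delta\min(S_1,-S_2)}\right\}.
\end{equation}

Put $\theta=e^{-2\alpha_w}$, and let $k=k_w$ be the least integer with $e^{2\beta_0\theta k}\ge4e^{C_1+1}W$.
Then $cL\le k\le CL$ and $e^{2\beta_0\theta k}\le CW$.
Call the block \emph{split} if $S_1\ge\theta k$ and $S_2\le-\theta k$.
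Because $k|\beta_\delta-\beta_0|\le CL/K\to0$, the ratio \eqref{eq:reward} with $\tau=1/W$ is at least $e^{C_1+1}$ for a split block.
Thus any batch that contains a split block satisfies
\begin{equation}
\label{eq:batch}
\prod_{\text{blocks of the batch}}\frac{p_{\delta,1/W}}{p_{\delta,0}}\ge e.
\end{equation}

We now work under $P^+_{a^*}$.
A block root has state $+1$ with probability at least $1/2$.
Given this, $S_1$ and $S_2$ are independent copies of a sum $S$ of $k$ independent signs with mean $\theta\in[e^{-4},e^{-2}]$.
Let $x$ be the least possible value of $S$ that is at least $\theta k$.
The central limit theorem and Stirling's formula give $\Pr(S\ge x)\ge c$ and $\Pr(S=x)\ge c/\sqrt k$, uniformly in $\theta$.
Moreover, $\Pr(S=-x)=e^{-2\beta_0x}\Pr(S=x)$.
Hence a block is split with probability at least $c/(W\sqrt L)$, and a batch contains a split block with probability at least $c/\sqrt L$.
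The expected number of such batches of a given type is at least $cgL^{1/4}$.
By Chernoff's bound, with probability tending to one every type has at least $g$ of them.

\paragraph{A history with high likelihood}
In each type, mark the first $g$ batches that contain a split block, or all of them if there are fewer.
Define a data-dependent vector $a'$, equal to $3$ on the backbone, as follows.
In each batch, let $W\delta$ be the number of earlier marked batches of the same type.
Let $\tau=1/W$ if the batch is marked, and $\tau=0$ otherwise.
Since $g/W=1/K$, we have $a'\in\mc A$.
By \eqref{eq:batch}, with probability tending to one,
\[
\log\frac{P^+_{a'}(\Y)}{P^+_{a^*}(\Y)}\ge W+\Xi,\qquad\text{where }\Xi=\sum_{\text{blocks}}\log\frac{p_{\delta,0}}{p_{0,0}}.
\]
Each $\delta$ depends only on earlier batches.
Conditioning on the batches in turn gives $\E e^\Xi=1$ and, by Lemma \ref{lem:poisson}, $-\E\Xi\le Cn/K^2=o(W)$.
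The first fact implies $\E\Xi_+\le1$, so $\E\Xi_-=o(W)$.
Thus $\Xi\ge-W/2$ with probability tending to one.

By Markov's inequality, $P^-_{a^*}(\Y)\le nP^+_{a^*}(\Y)$ with probability at least $1-1/n$.
As $P_a=(P_a^++P_a^-)/2$ for $a=a',a^*$, with probability tending to one,
\begin{equation}
\label{eq:global}
\sup_{a\in\mc A}\frac{P_a(\Y)}{P_{a^*}(\Y)}\ge\frac{e^{W/2}}{n+1}\ge4e^{W/3}.
\end{equation}
This event is invariant under $\Y\mapsto-\Y$, so it has the same probability under $P_{a^*}$.

\paragraph{Nearby histories have lower likelihood}
Let $r=n^{1/4}L^{-11/2}$ and
\[
\mc N=\{a\in\mc A_L:\|q(a)-q^*\|\le3r\}.
\]
Separating the cases $a_i\le4$ and $a_i>4$, we find that
\[
|a_i-a_i^*|\le C|q(a_i)-q_i^*|+CL|q(a_i)-q_i^*|^2.
\]
Hence $\|a-a^*\|_1\le\rho:=Cn^{3/4}L^{-11/2}$ on $\mc N$.

The internal ranks form $K+1$ intervals on which $a^*$ is constant.
For $a\in\mc N$, let $\rho_w$ be the least positive integer that is at least the sum of $|a_i-a_i^*|$ over the $w$th interval.
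Then $\sum_w\rho_w\le2\rho\le n$, so there are at most $n^{K+1}$ choices of $(\rho_w)$.
Fix one of them.
By monotonicity, the entry in position $j$ from the nearer end of the $w$th interval satisfies $|a_i-a_i^*|\le\rho_w/j$.

Cut each half of that interval into the runs $2^l\le j<2^{l+1}$, of which there are at most $CL$.
On each run, Lemma \ref{lem:bracket} applies with $mR\le2\rho_w$.
Taking products, we cover $\mc N$ by brackets whose widths, and the logarithm of whose number, are at most
\[
(K+1)L+CL\sum_w\sqrt{\rho_w}\le CL\sqrt{K\rho}\le C\sqrt n\,L^{-5/4}=o(W).
\]
By \eqref{eq:envelope}, $\sum_y\ol P_{\mc N}(y)\le e^{o(W)}$.
Markov's inequality gives $\ol P_{\mc N}(\Y)<e^{W/3}P_{a^*}(\Y)$ with probability tending to one.
Together with \eqref{eq:global} and Lemma \ref{lem:trunc}, this forces $\hat a\wedge L\notin\mc N$.
Therefore every MLE satisfies $\|\hat q-q^*\|\ge3r-1\ge2r$.

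Finally, the set of MLEs depends only on $\Y$ and the ranked shape of the tree, while $P_a$ and $q(a)$ are continuous in $a$.
We may therefore replace $a^*$ by a strictly decreasing vector so close to it that the bound $\|\hat q-q^*\|\ge r$ still holds with probability tending to one.
We take this vector as the node ages, with $\mu\equiv1$. \qed

\section{Applications}
\label{sec:app}

We now turn to the random trees considered by \citet{ho}, and to uniform recovery of $\Lambda$.
Let $\hat\Lambda$ be any nondecreasing function with $\hat\Lambda(s_i)=\hat a_i$ for all $i\le n$.

\begin{lemma}
\label{lem:uniform}
Suppose that $\mu\le\ol\mu$, and that every interval of length $\epsilon/\ol\mu$ in $[0,H+\epsilon/\ol\mu]$ contains the ages of at least $m$ internal nodes.
If $\sup_{s\le H}|\hat\Lambda(s)-\Lambda(s)|>2\epsilon$, then $\|\hat q-q^*\|^2\ge c_\epsilon me^{-8\ol\mu H}$.
\end{lemma}

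\begin{proof}
The function $\hat\Lambda$ is nonnegative and nondecreasing, and $\Lambda$ is $\ol\mu$-Lipschitz.
So an error larger than $2\epsilon$ at $s$ gives an error larger than $\epsilon$ on an interval of length $\epsilon/\ol\mu$ on one side of $s$.
Each node in that interval has $a_i^*\le\ol\mu H+\epsilon$ and $|\hat q_i-q_i^*|\ge\frac12e^{-4a_i^*}(1-e^{-4\epsilon})$.
\end{proof}

In a coalescent point process with $n$ leaves, the divergence times of consecutive leaves are independent, with a common density on $[0,T]$ \citep{lambert}.

\begin{thm}[Coalescent point process]
\label{thm:cpp}
For any density, Assumption \ref{as:spread} holds with probability at least $1-1/n$.
On this event, for large $n$, the maximal mean squared error of the MLE is within a factor $C(\log n)^2$ of the smallest possible on the same tree.
If the density is fixed and bounded away from zero, and $\mu$ is bounded, then $\sup_{s\le H}|\hat\Lambda(s)-\Lambda(s)|\to0$ in probability for every $H<T$.
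\end{thm}

\begin{proof}
The order of the divergence times is uniformly random.
Hence, given the arrangement of the older nodes, node $j$ splits a uniformly chosen lineage among the $j$ present.
Its parent lies in $I$ with conditional probability at most
\[
2|I\cap[1,j)|/j\le2\nu(I)\nu_j.
\]
For $J\subset[1,n-1]$, the number $X$ of edges from $I$ to $J$ therefore satisfies $\E e^X\le e^{4\nu(I)\nu(J)}$.
It exceeds $4\nu(I)\nu(J)+5L$ with probability at most $n^{-5}$, and there are at most $n^4$ pairs of intervals.
Adding rank $n$ to $J$ adds at most $2|I|\le2\nu(I)\nu_n$ edges.
This proves the first claim.

The second claim follows from Theorem \ref{thm:minimax} and from integrating the tail bound of Theorem \ref{thm:mle}.
The third follows from Theorem \ref{thm:mle} and Lemma \ref{lem:uniform}, in which the law of large numbers lets us take $m=cn$ for any small fixed $\epsilon$.
\end{proof}

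Next, grow a Yule tree with birth rate $\lambda$ from one lineage for time $T\to\infty$, and fix $\ol\mu>0$.
For $\gamma\in(0,1]$, we say that an estimator $\check\Lambda$ \emph{reaches depth $\gamma$} if
\[
\sup_{s\le\gamma T}|\check\Lambda(s)-\Lambda(s)|\to0
\]
in probability, uniformly over all rate functions $\mu\le\ol\mu$.

A single contrast carries little signal about an old node, so we pool many.
Let $h=1/T$.
For $s=0,h,2h,\dots$, let $F_s$ be the average of $Y_xY_y$ over all pairs of leaves that diverged at an age in $(s,s+h]$.
The \emph{pooled estimator} equals $-\frac14\log F_s$ on $[s,s+h)$, and equals zero where this is undefined.
It is a version of the phylogenetic correlogram \citep{gittleman}.
The idea of averaging over clades before taking the logarithm, in order to estimate long distances, is used by \citet{roch}.

\begin{thm}[Yule process]
\label{thm:yule}
Let $\gamma^*=\lambda/\max\{\lambda,\,8\ol\mu-\lambda\}$.
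\begin{enumerate}
\item[(a)] The MLE reaches every depth $\gamma<2\lambda/(3\lambda+24\ol\mu)$.
\item[(b)] The pooled estimator reaches every depth $\gamma<\gamma^*$.
\item[(c)] No estimator reaches a depth $\gamma>\gamma^*$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The number $n$ of leaves is geometric with mean $e^{\lambda T}$.
Given $n$, the tree is a coalescent point process with density proportional to $e^{-\lambda s}$ on $[0,T]$ \citep{lambert}.
By Theorems \ref{thm:mle} and \ref{thm:cpp}, $\|\hat q-q^*\|^2\le e^{(\lambda/3+o(1))T}$ with probability tending to one.
Chernoff's bound, applied to a grid of $O(T)$ intervals, lets us use Lemma \ref{lem:uniform} with $H=\gamma T$ and $m=e^{(\lambda(1-\gamma)-o(1))T}$.
The claim follows because $\lambda(1-\gamma)-8\ol\mu\gamma>\lambda/3$.

(b) Fix a grid point $s\le\gamma T$, and condition on the tree and the trait above age $s+h$.
For each lineage alive at that age, let $U$ be the sum of $Y_xY_y$ over the pairs of its descendants that diverged in $(s,s+h]$, and let $U^0$ be the number of those pairs.
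The pairs $(U,U^0)$ are independent across lineages.
They are also identically distributed, since $U$ is unchanged when all states are flipped.

In one such clade, branchings occur at age $u$ with intensity $\lambda e^{\lambda(s+h-u)}$.
The leaf sum of a lineage in state $\sigma$ at age $u$ has mean $\sigma e^{\lambda u-2\Lambda(u)}$.
Hence
\[
\E U=\int_s^{s+h}\lambda e^{\lambda(s+h+u)-4\Lambda(u)}\,du\ge ch\,e^{2\lambda s-4\Lambda(s)}.
\]
The case $\mu=0$ gives $\E U^0$, so $\E U/\E U^0$ lies between $e^{-4\Lambda(s+h)}$ and $e^{-4\Lambda(s)}$.

Put $\kappa=\max\{4\ol\mu-\lambda,0\}$.
The same calculation shows that the leaf sum $S$ of a lineage at age $s$ satisfies
\[
\E S^2=e^{\lambda s}+2\int_0^s\lambda e^{\lambda(s+u)-4\Lambda(u)}\,du\le(1+2\lambda s)\,e^{\kappa s}\,e^{2\lambda s-4\Lambda(s)},
\]
where we used $\Lambda(s)-\Lambda(u)\le\ol\mu(s-u)$.
Now $U=\sum_{i<j\le R}S_iS_j$, where the number $R$ of descendants at age $s$ is geometric with mean $e^{\lambda h}$.
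Given $R$, the $S_i^2$ are independent copies of $S^2$.
Thus $\E U^2\le\E R^4\,(\E S^2)^2$, and
\[
\E U^2/(\E U)^2\le CT^6e^{2\kappa\gamma T}.
\]
The same bound holds for $U^0$.

With probability $1-O(1/T)$, at least $e^{\lambda(1-\gamma)T}/T$ lineages are alive at age $\gamma T+1$, and hence at every younger age.
Apply Chebyshev's inequality at each of the $O(T^2)$ grid points.
The averages of $U$ and $U^0$ over lineages are all within a factor $1\pm1/T$ of their means, except with probability
\[
O(1/T)+CT^{11}e^{((2\kappa+\lambda)\gamma-\lambda)T}.
\]
This tends to zero because $2\kappa+\lambda=\lambda/\gamma^*$.
Since $F_s$ is the ratio of the two averages, the pooled estimator has uniform error $O(1/T)$.

(c) We may assume that $\gamma^*<1$, so that $4\ol\mu>\lambda$.
Choose $\gamma'\in(\gamma^*,\gamma)$ and put $s=\gamma'T$.
Consider two rate functions, both equal to $\ol\mu$ on $[0,s]$, and equal to $\ol\mu$ and $\ol\mu/2$ respectively at older ages.
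Their values of $\Lambda(\gamma T)$ differ by a constant times $T$.

Fix the tree, and let $P^0$ be the law under which the clades descending from the lineages at age $s$ are independent, with their correct marginal laws.
This law is the same for both rate functions.
For either one, \eqref{eq:prune} gives
\[
P_a/P^0=\prod_{v:\,s_v>s}(1+Z_v).
\]
At a node $v$, let $\E_0$ denote expectation when its two subclades are made independent.
Then $x_1$ and $x_2$ are independent and symmetric, so
\begin{gather*}
\E\log(1+Z_v)\le\E Z_v=\E_0[(1+Z_v)Z_v]=\E x_1^2\,\E x_2^2,\\
\E X_v^2=\E_0\frac{(x_1+x_2)^2}{1+Z_v}=\E_0\frac{x_1^2+x_2^2-2Z_v^2}{1-Z_v^2}\le\E x_1^2+\E x_2^2.
\end{gather*}
The second line is a form of the subadditivity of information in \citet{evans}.
By induction it gives $\E X_v^2\le n_ve^{-4a_v}$, and therefore
\[
\KL(P_a\|P^0)\le\sum_{v:\,s_v>s}n_{v_1}n_{v_2}e^{-8a_v}.
\]
For both rate functions, $\lambda u-8\Lambda(u)$ is decreasing in $u$.
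So the average of this bound over the tree is
\[
\int_s^T\lambda e^{\lambda(T+u)-8\Lambda(u)}\,du\le\lambda Te^{(\lambda-(8\ol\mu-\lambda)\gamma')T}\to0.
\]
By Pinsker's inequality, the total variation distance between the two joint laws of $(\tree,\Y)$ tends to zero.
No estimator of $\Lambda(\gamma T)$ can be consistent under both.
\end{proof}

\section{Practical implication}

Theorem \ref{thm:yule} describes which periods a large trait study can speak about.
If the transition rate never exceeds $\lambda/4$, the history can be recovered over all but a vanishing fraction of the height.
For faster traits there is a horizon at age about $(\log n)/(8\ol\mu-\lambda)$.
The values $\lambda=1$ and $\mu=0.5$, used in the simulations of \citet{ho}, place it at one third of the height.
A twofold change of rate beyond that point is asymptotically undetectable.
A parametric curve that reports such a change is extrapolating from more recent times.

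The estimators $\hat q$ and $\tilde q$ use only the topology and the order of the nodes.
Our results thus also apply when the rate is constant and the ages are unknown.
In that reading, a single character dates a large ranked tree in units of expected changes, with vanishing average error on the scale $q$.

\section{Discussion}

We have shown that the MLE under the $2$-state symmetric model remains consistent when the rate is an arbitrary function of time.
The only regularization is that the cumulative rate cannot decrease.
How well this works depends on how the edges are spread over the ranks.
On Yule and coalescent point process trees the MLE is nearly optimal, whereas in the worst case it is outperformed by the squared contrasts that \citet{ho} introduced to analyse it.

We have not optimized the logarithmic factors.
In particular, Theorem \ref{thm:bad} identifies an exponent and says nothing about trees of realistic size.
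We also do not know whether the MLE itself reaches the depth $\gamma^*$.
Settling this would require controlling the old part of the fitted history separately from the much more numerous recent nodes.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:poisson}}

The bound on $f_t$ follows from $f_t(N)=\prod_ee^{-t_e}t_e^{N_e}/N_e!$.
The divergence between Poisson laws with means $z$ and $z'$ is $z\log(z/z')-z+z'\le(z-z')^2/z'$.
Both bounds pass to $\Y$, which is a function of $N$ and the independent root state.

\subsection{Proof of Lemma \ref{lem:colour}}

The contrasts correspond to the $n-1$ gaps between consecutive leaves.
Add a gap at each end, and give these two gaps different colours from a set of three.
Proceeding from the root, give the gap of each node the colour not used by the two gaps flanking its clade.
By induction, every clade is flanked by two different colours.

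The path between two consecutive leaves uses an edge $e$ exactly when their gap flanks the clade below $e$.
Paths of the same colour are therefore edge-disjoint.
Since $\mc C_i$ is the parity of the sum of the $N_e$ along its path, contrasts of the same colour are independent.

\subsection{Proof of Lemma \ref{lem:test}}

Let $\E_t$ denote expectation under $Q_t$.
As in \citet{janson}, apply H\"older's inequality across the three classes and Hoeffding's lemma within each.
For every vector $z$, this gives
\[
\E_t\exp\langle z,\mc C-\E_t\mc C\rangle\le\exp\left(\tfrac38\|z\|^2\right).
\]
Let $\eta=\E_{t'}\mc C-\E_t\mc C$ and $A=\{\langle\eta,\mc C-\E_t\mc C\rangle\ge\|\eta\|^2/2\}$.
Markov's inequality with $z=2\eta/3$ gives $Q_t(A)\le e^{-\|\eta\|^2/6}$.
The same argument under $Q_{t'}$, with $z=-2\eta/3$, bounds $Q_{t'}(A^c)$.

\subsection{Proof of Lemma \ref{lem:trunc}}

Truncation changes each $q(a_i)$ by at most $n^{-4}$, which proves the second claim.
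For the first, suppose that $P_a(y)>0$.
By \eqref{eq:prune}, $P_a(y)=2^{-n}\prod_v(1+Z_v)$.

We have $|X_v|\le|x_1|+|x_2|$.
This is clear if $x_1x_2\ge0$, and otherwise $|X_v|\le\max\{|x_1|,|x_2|\}$.
By induction, $|X_v|\le n_ve^{-2a_v}$ and $|Z_v|\le n_{v_1}n_{v_2}e^{-4a_v}$.

Nodes with $a_v\le L$ contribute the same factor under $a$ and $a\wedge L$.
At the other nodes, $|Z_v|\le z_v:=n_{v_1}n_{v_2}/n^4$ under both vectors.
Since $\sum_vz_v\le\binom n2/n^4\le1/18$, the ratio of the two likelihoods is at most $\prod_v(1+z_v)/(1-z_v)\le2$.

\subsection{Proof of Lemma \ref{lem:bracket}}

We may take the interval to be $[0,R]$.
Let $h=\sqrt{R/m}$ and $b=\lceil1/h\rceil$.
Divide the indices into $J=\lceil m/b\rceil\le\sqrt{mR}+1$ runs of length at most $b$.
Let $z_j$ be the first entry of run $j$, rounded down to a multiple of $h$, and put $z_{J+1}=0$.
The first entry of run $j$ lies in $[z_j,z_j+h]$, and its other entries lie in $[z_{j+1},z_j+h]$.
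This bracket has width at most $mh+(b-1)R\le2\sqrt{mR}$.
The number of possible nonincreasing sequences $(z_j)$ is at most $\binom{J+\lfloor R/h\rfloor}{J}\le2^{2\sqrt{mR}+1}$.

\begin{thebibliography}{99}

\bibitem[An\'e et~al.(2017)]{ane}
An\'e, C., L.~S.~T. Ho, and S.~Roch (2017). Phase transition on the convergence rate of parameter estimation under an Ornstein--Uhlenbeck diffusion on a tree. \emph{J. Math. Biol.} 74, 355--385.

\bibitem[Bielejec et~al.(2014)]{bielejec}
Bielejec, F., P.~Lemey, G.~Baele, A.~Rambaut, and M.~A. Suchard (2014). Inferring heterogeneous evolutionary processes through time: from sequence substitution to phylogeography. \emph{Syst. Biol.} 63, 493--504.

\bibitem[Birg\'e and Massart(1993)]{birge}
Birg\'e, L. and P.~Massart (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 113--150.

\bibitem[Chatterjee(2014)]{chatterjee}
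Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2340--2381.

\bibitem[Datta et~al.(2026)]{datta}
Datta, P., P.~Lemey, and M.~A. Suchard (2026). Smoothly time-varying continuous time Markov chains in phylogenetics. arXiv:2606.26402.

\bibitem[Evans et~al.(2000)]{evans}
Evans, W., C.~Kenyon, Y.~Peres, and L.~J. Schulman (2000). Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 410--433.

\bibitem[Felsenstein(1981)]{felsenstein}
Felsenstein, J. (1981). Evolutionary trees from DNA sequences: a maximum likelihood approach. \emph{J. Mol. Evol.} 17, 368--376.

\bibitem[Gascuel and Steel(2014)]{gascuel}
Gascuel, O. and M.~Steel (2014). Predicting the ancestral character changes in a tree is typically easier than predicting the root state. \emph{Syst. Biol.} 63, 421--435.

\bibitem[Geskus and Groeneboom(1999)]{geskus}
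Geskus, R. and P.~Groeneboom (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.} 27, 627--674.

\bibitem[Gittleman and Kot(1990)]{gittleman}
Gittleman, J.~L. and M.~Kot (1990). Adaptation: statistics and a null model for estimating phylogenetic effects. \emph{Syst. Zool.} 39, 227--241.

\bibitem[Harmon et~al.(2010)]{harmon}
Harmon, L.~J., et~al. (2010). Early bursts of body size and shape evolution are rare in comparative data. \emph{Evolution} 64, 2385--2396.

\bibitem[Ho et~al.(2019)]{ho}
Ho, L.~S.~T., V.~Dinh, F.~A. Matsen IV, and M.~A. Suchard (2019). On the convergence of the maximum likelihood estimator for the transition rate under a 2-state symmetric model. arXiv:1903.03919.

\bibitem[Janson(2004)]{janson}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.

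\bibitem[Lambert and Stadler(2013)]{lambert}
Lambert, A. and T.~Stadler (2013). Birth--death models and coalescent point processes: the shape and probability of reconstructed phylogenies. \emph{Theor. Popul. Biol.} 90, 113--128.

\bibitem[Mossel and Steel(2014)]{mossel}
Mossel, E. and M.~Steel (2014). Majority rule has transition ratio 4 on Yule trees under a 2-state symmetric model. \emph{J. Theoret. Biol.} 360, 315--318.

\bibitem[Robertson et~al.(1988)]{robertson}
Robertson, T., F.~T. Wright, and R.~L. Dykstra (1988). \emph{Order Restricted Statistical Inference}. Wiley.

\bibitem[Roch(2010)]{roch}
Roch, S. (2010). Toward extracting all phylogenetic information from matrices of evolutionary distances. \emph{Science} 327, 1376--1379.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Tuffley and Steel(1997)]{tuffley}
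Tuffley, C. and M.~Steel (1997). Links between maximum likelihood and maximum parsimony under a simple model of site substitution. \emph{Bull. Math. Biol.} 59, 581--607.

\bibitem[Wong and Shen(1995)]{wong}
Wong, W.~H. and X.~Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

\bibitem[Zhang(2002)]{zhang}
Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Ann. Statist.} 30, 528--555.

\end{thebibliography}

\end{document}
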